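# Keeping a Quorum Connected: $k$-MST under a Fixed Number of Edge Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-MST problem one buys the cheapest network that joins a root to $k$ terminals of one's choice. Its known fault-tolerant versions pick $k$ terminals and protect each of them. Suppose we ask only that after any $\lambda-1$ edge failures, *some* $k$ terminals can still reach the root, where the survivors may depend on the failures. How well can the cheapest such network be approximated?

For undirected graphs with nonnegative edge costs, we give a deterministic $O(\lambda^6)$-approximation algorithm that runs in time $n^{O(\lambda^3)}$. For any fixed number of failures this is a polynomial-time constant-factor approximation, and it relaxes neither $k$ nor $\lambda$. The ratio must grow polynomially with $\lambda$: there is an $\varepsilon>0$ such that, for every sufficiently large fixed $\lambda$, approximation within $\lambda^{\varepsilon}$ is NP-hard.

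## 1 Introduction

A network that serves interchangeable terminals can be protected in two ways. We may keep particular terminals connected whatever happens, or we may arrange that enough terminals always stay connected. Gupta, Krishnaswamy and Ravi [11] study both choices for the group Steiner problem, where the two disjoint paths to a group may end at one vertex or at distinct vertices. For $k$-MST they study only the first choice. This is the $k$-2EC problem, in which each of $k$ terminals must be 2-edge-connected to the root.

*What is the distinct-vertices version of $k$-2EC, and how hard is it?* We call it the $(k,\lambda)$-*Quorum* problem: buy a cheapest subgraph in which, after the deletion of any $\lambda-1$ edges, the component of the root contains at least $k$ terminals. This is what a replicated service needs if it must always reach $k$ of its replicas.

The requirement differs from both of its neighbors. A star with $k+1$ terminal leaves keeps a quorum after one failure, although no terminal is 2-edge-connected to the root. Nor is it enough to solve $k$-MST with a larger quota, since all the terminals might hang from one edge. Several classical problems are special cases. For $\lambda=1$ we get $k$-MST, and for $k=1$ we get minimum-cost flow. When $k$ is the number of terminals we get the $\lambda$-edge-connected Steiner subgraph problem.

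We give an $O(\lambda^6)$-approximation in time $n^{O(\lambda^3)}$ on general undirected graphs. The algorithms of [11] first embed the input into a *backboned* graph, which costs a logarithmic factor. We keep their plan of covering a base tree with additional edges, but we build the tree for the instance at hand, and so avoid this loss.

In Section 3 we choose the terminals. A local search finds a cheap tree that has many spare terminals for each terminal of the optimum that it misses. The spare terminals may all lie behind one bottleneck, so we send flow to them and repeat the search among the terminals that can still receive more flow. A set of failures that defeats a round must cut off almost all of that round's flow. After $2\lambda$ rounds there is too much flow for $\lambda-1$ edges to carry.

In Section 4 we protect the chosen terminals. The cuts to be covered do not form an uncrossable family, but they are closed under taking supersets. We use this to round a covering LP along a depth-first order of the base tree.

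In Section 5 we show that, for all sufficiently large fixed $\lambda$, a ratio of $\lambda^{\varepsilon}$ is NP-hard to achieve. Hence, unless P = NP, the best polynomial-time ratio for fixed $\lambda$ is $\lambda^{\Theta(1)}$. We do not determine the exponent, and we do not treat vertex failures.

### 1.1 Related Work

**1.1.1 Quota problems.** Blum, Ravi and Vempala [3] gave the first constant factor for $k$-MST, and Garg [9] obtained a factor of 2. We use his algorithm as a black box. For $k$-2EC, Lau et al. [16] and Chekuri and Korula [6] gave $O(\log n\log k)$-approximations, and [11] gave a polylogarithmic one using backboned graphs. In all three, the same $k$ terminals survive every failure. We know of no earlier work on the quorum requirement for general $k$ and $\lambda\ge2$.

**1.1.2 Group connectivity.** Two disjoint paths to each of $q$ groups were studied in [11, 14]. For $\lambda$ paths, Chalermsook, Grandoni and Laekhanukit [4] gave a bicriteria algorithm and $\lambda^{\Omega(1)}$ hardness. Chen et al. [7] gave an $O(\lambda^2\log\lambda\,\log^6 n\,(\lambda\log n+\log q))$-approximation. A quorum on a terminal set $R$ can be expressed by making every set of $|R|-k+1$ terminals a group, but then $\log q$ can be linear in $n$. Chekuri and Jain [5] obtain polylogarithmic ratios when each failure scenario lists the pairs or set pairs that must stay connected.

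**1.1.3 Covering cuts.** Jain's algorithm [12] needs a skew-supermodular requirement, which ours is not. Constant factors are known for covering *all* cuts below a given size [2, 18]. We must cover only some of them.

Several of our tools are standard. We raise connectivity one unit at a time as in [20], and charge costs to growing balls as in [1, 10]. We enlarge cuts by submodularity as in the theory of important separators [17], and describe a cut by the few tree edges it crosses as in [13]. The hardness proof blocks unwanted paths by padding, in the manner of [4, 15].

## 2 Cuts and Base Trees

### 2.1 The Problem

We are given an undirected graph $G=(V,E)$ on $n$ vertices, with parallel edges allowed and rational costs $c\ge0$. We are also given a root $r$, terminals $R\subseteq V\setminus\{r\}$, and integers $k,\lambda\ge1$. A subgraph is *feasible* if, after any $\lambda-1$ or fewer of its edges are deleted, the component of $r$ contains at least $k$ terminals. We assume $G$ is feasible. Running times omit a polynomial factor in the input length.

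A *cut* is a vertex set that does not contain $r$. We write $d_H(X)$ for the number of edges of $H$ with exactly one end in $X$. A cut $X$ is *critical* if $|R\setminus X|<k$.

**Observation 2.1.** *A subgraph $H$ is feasible if and only if $d_H(X)\ge\lambda$ for every critical cut $X$.*

Indeed, deleting the edges that cross a critical cut destroys the quorum. Conversely, if a deletion destroys the quorum, the complement of the root's component is a critical cut crossed only by deleted edges.

We repeatedly use submodularity in the form
$$d_H(X\cup Y)\le d_H(X)+d_H(Y)-d_H(X\cap Y).\tag{2.1}$$

A vector $\mu\ge0$ on $R$ is *routable* in $H$ if $r$ can simultaneously send $\mu(v)$ units of flow to every terminal $v$, using unit capacities on the edges of $H$. By the max-flow min-cut theorem, this holds exactly when $\mu(X)\le d_H(X)$ for every cut $X$.

### 2.2 Two Lemmas on Small Cuts

Given a tree $T$ rooted at $r$, list its other vertices in depth-first preorder. An *interval* is a set of consecutive vertices in this list. A cut *splits* an interval if it contains some but not all of its vertices.

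**Lemma 2.1 (Interval Lemma).** *For any cut $X$, the set $X\cap V(T)$ is a union of at most $d_T(X)$ intervals. In any family of disjoint intervals, $X$ splits at most $2d_T(X)$.*

*Proof.* The depth-first walk starts and ends at $r$ and uses each edge twice. So membership in $X$ changes at most $2d_T(X)$ times along the list, even with $r$ added at both ends. Both claims follow. ∎

**Lemma 2.2 (Three Cuts).** *Let $\Gamma$ be a connected graph containing $r$, and let $Y_1,Y_2,Y_3\subseteq V(\Gamma)$ be cuts with $d_\Gamma(Y_i)=t$. Let $Y_i'$ be the part of $Y_i$ outside the other two. If $d_\Gamma(Y_i')\ge t$ for each $i$, then $Y_1\cap Y_2\cap Y_3=\emptyset$.*

*Proof.* We use the known inequality
$$d_\Gamma(Y_1\cap Y_2\cap Y_3)+\sum_i d_\Gamma(Y_i')\le\sum_i d_\Gamma(Y_i).$$
To check it, label each vertex by its membership vector in $\{0,1\}^3$. The four sets on the left are the classes of odd weight. An edge whose labels differ in $j$ places contributes $j$ to the right side. It contributes $j$ to the left side if $j\le1$, and at most 2 otherwise.

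Thus no edge leaves the triple intersection. As $\Gamma$ is connected and $r$ lies outside the intersection, it is empty. ∎

## 3 Choosing the Terminals

Fix an optimal solution $H^*$, which we may take to be connected and to contain $r$. By trying zero and polynomially many powers of two, we may assume that we know a number $B$ with $c(H^*)\le B\le 2c(H^*)$.

Our goal in this section is a cheap subgraph whose own terminals would form a quorum if the edges of $H^*$ were added to it.

**Definition 3.1.** *A connected subgraph $H$ containing $r$ is* adequate *if, for every cut $X$ with $d_{H\cup H^*}(X)<\lambda$, at least $k$ terminals of $V(H)$ lie outside $X$.*

A connected supergraph of an adequate subgraph is adequate. Taking $X=\emptyset$ shows that an adequate subgraph contains at least $k$ terminals.

### 3.1 Trees with Spare Terminals

Garg [9] gives a polynomial-time 2-approximation for the cheapest tree spanning a prescribed number of vertices. Attaching zero-cost leaves lets us require the root and count only the vertices of a given set $S$. By trying every quota we obtain the following *oracle*: given $S$, it returns a tree containing $r$, of cost at most $2B$, that has at least $|S\cap V(H^*)|$ vertices of $S$.

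**Lemma 3.1 (Surplus Lemma).** *Given $S\subseteq R$ and an integer $p\ge1$, we can find in time polynomial in $p$ and the input length a tree $T$ containing $r$, of cost at most $2pB$, such that*
$$|(S\cap V(T))\setminus V(H^*)|\ \ge\ p\,|(S\cap V(H^*))\setminus V(T)|.$$

*Proof.* Keep $p$ trees $F_1,\dots,F_p$, each initially just $r$. Let $S_j$ be the set of vertices of $S$ that lie in none of the trees other than $F_j$. If the oracle's tree for $S_j$ has more vertices of $S_j$ than $F_j$ does, let it replace $F_j$. Each replacement increases the number of covered vertices of $S$, so there are at most $n$ replacements. When none is possible, let $T$ be a spanning tree of the union.

At that point $|S_j\cap V(F_j)|\ge|S_j\cap V(H^*)|$ for each $j$. Removing the vertices common to both sides gives
$$|(S_j\cap V(F_j))\setminus V(H^*)|\ \ge\ |(S_j\cap V(H^*))\setminus V(F_j)|\ =\ |(S\cap V(H^*))\setminus V(T)|.$$
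The sets $S_j\cap V(F_j)$ are disjoint, so summing over $j$ proves the lemma. ∎

### 3.2 The Selection Algorithm

Set $p=4\lambda$ and $N=4\lambda^2$, and let $\chi_u$ be the unit vector at $u$. We maintain a connected subgraph $H_i$ and a vector $\mu_i$ that is routable in it.

Let $\mathrm{price}_i(\nu)$ be the minimum cost of a flow routing $\nu$ in $G$, where the edges of $H_i$ are free and any other edge $e$ costs $c(e)$ per unit of flow. The price is infinite if $\nu$ is not routable in $G$.

> **Stage 1: Selecting Terminals**
>
> Start with $H_1=(\{r\},\emptyset)$ and $\mu_1=0$. For $i=1,\dots,2\lambda$:
>
> 1. **let** $R_i=\{u\in R:\mathrm{price}_i(\mu_i+\frac12\chi_u)\le B\}$.
> 2. **let** $T_i$ be the tree given by Lemma 3.1 for $S=R_i$.
> 3. **guess** whether to stop. If so, output $H_i\cup T_i$. If not, guess $u_1,\dots,u_N\in R_i$, with repetitions allowed.
> 4. **set** $\mu_{i+1}=\mu_i+\frac1{2N}\sum_j\chi_{u_j}$.
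> 5. **route** $\mu_{i+1}$ by an acyclic flow of cost $\mathrm{price}_i(\mu_{i+1})$ whose values are multiples of $\frac1{2N}$. Let $H_{i+1}$ be the union of $H_i$, $T_i$ and the support of this flow.
>
> Output $H_{2\lambda+1}$.

We try all $n^{O(\lambda^3)}$ sequences of guesses.

**Lemma 3.2 (Stage 1 Cost).** *For every sequence of guesses, the algorithm outputs a connected subgraph containing $r$ of cost $O(\lambda^3)B$.*

*Proof.* The vector $\mu_{i+1}$ is the average of the vectors $\mu_i+\frac12\chi_{u_j}$. Averaging their flows shows that its price is at most $B$. Its entries are multiples of $\frac1{2N}$, so the flow in Step 5 exists by the integrality of minimum-cost flows.

That flow is acyclic, so its support is connected to $r$. Each new edge in the support carries at least $\frac1{2N}$, so these edges cost at most $2NB$. A round therefore costs at most $(2p+2N)B=O(\lambda^2)B$. ∎

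### 3.3 Analysis of the Selection

We first specify the right guesses. Call
$$Z_i=(R_i\cap V(T_i))\setminus V(H^*)$$
the *spare* terminals of round $i$. If $Z_i$ is empty, stop. Otherwise list it as $z_1,\dots,z_s$ in the preorder of $T_i$, and take $u_j=z_{\lceil js/N\rceil}$.

Let $H$ be the output for these guesses. Call a cut $X$ *bad* if $d_{H\cup H^*}(X)<\lambda$ and fewer than $k$ terminals of $V(H)$ lie outside $X$. We must show that there is no bad cut. The main step is that a bad cut which contains most of the earlier flow must contain most of the new spare terminals.

**Lemma 3.3 (Few Survivors).** *Suppose that $X$ is bad, round $i$ is reached, and $\mu_i(V\setminus X)\le\frac12$. Then $|Z_i\setminus X|<|Z_i|/p$.*

*Proof.* Let $\Gamma=H_i\cup H^*$, so that $d_\Gamma(X)<\lambda$. Choose an inclusion-maximal cut $Y\supseteq X$ with $d_\Gamma(Y)<\lambda$. We claim that $Y$ contains $R\setminus R_i$.

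Take $u\in R\setminus R_i$. The vector $\mu_i+\frac12\chi_u$ is not routable in $\Gamma$, since otherwise its price would be at most $c(H^*)\le B$. But $\mu_i$ is routable in $\Gamma$. Hence some cut $U$ containing $u$ has $d_\Gamma(U)<\mu_i(U)+\frac12$. We also have $d_\Gamma(U\cap Y)\ge\mu_i(U\cap Y)$, so (2.1) gives
$$d_\Gamma(Y\cup U)<d_\Gamma(Y)+\mu_i(U\setminus Y)+\tfrac12\le d_\Gamma(Y)+1.$$
Cut sizes are integers, so $d_\Gamma(Y\cup U)\le d_\Gamma(Y)$. By maximality $U\subseteq Y$, which proves the claim.

Since $H^*$ is feasible and $d_{H^*}(Y)<\lambda$, at least $k$ terminals of $V(H^*)$ lie outside $Y$. They lie outside $X$ too, and by the claim they belong to $R_i$. By Lemma 3.1, at most $|Z_i|/p$ of them are missing from $T_i$. The terminals of $Z_i\setminus X$ lie in $T_i$ and are different from all of these. As $X$ is bad,
$$k>|(R\cap V(H))\setminus X|\ge k-|Z_i|/p+|Z_i\setminus X|.\qquad∎$$

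**Lemma 3.4 (Adequacy).** *The subgraph $H$ is adequate.*

*Proof.* Suppose $X$ is bad. We show by induction that the algorithm never stops early and that $\mu_i(V\setminus X)\le(i-1)/(4\lambda)$ for all $i\le2\lambda+1$.

Assume this bound for some $i\le2\lambda$. Lemma 3.3 applies, so $Z_i$ is nonempty and the algorithm continues. By Lemma 2.1, $Z_i\cap X$ is a union of fewer than $\lambda$ disjoint ranges of the form $\{z_{a+1},\dots,z_b\}$. The number of indices $j$ with $u_j$ in such a range is
$$\lfloor bN/s\rfloor-\lfloor aN/s\rfloor>(b-a)N/s-1.$$
So the number of indices $j$ with $u_j\notin X$ is at most
$$N|Z_i\setminus X|/s+\lambda<N/p+\lambda=2\lambda.$$
The round thus adds less than $2\lambda/(2N)=1/(4\lambda)$ to the mass outside $X$, which completes the induction.

The final vector $\mu_{2\lambda+1}$ has total mass $\lambda$, of which at least $\lambda-\frac12$ lies in $X$. It is routable in $H$, so $d_H(X)\ge\lambda-\frac12$. This contradicts $d_H(X)\le\lambda-1$. ∎

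**Theorem 3.1 (Selection Theorem).** *In time $n^{O(\lambda^3)}$ we can list connected subgraphs containing $r$, at least one of which is adequate and costs $O(\lambda^3)\,c(H^*)$.*

## 4 Protecting the Terminals

We now turn an adequate subgraph into a feasible one. Sections 4.1 and 4.2 solve an abstract covering problem, and Section 4.3 applies the solution.

In the abstract problem, $H$ is a connected graph on a vertex set $W$ containing $r$. All cuts are subsets of $W\setminus\{r\}$. We fix a spanning tree of $H$ as the base tree, and intervals refer to its preorder.

We are also given *links*, which are pairs of vertices of $W$ with nonnegative costs. For a vector $x\ge0$ on the links, $c(x)$ is its cost, and $x(\delta(X))$ is its total value on the links crossing $X$. *Buying* a link adds a new edge between its ends. The same link may be bought several times, and is paid for each time.

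A set $A$ is *$t$-connected* in a graph $\Gamma$ if $d_\Gamma(Y)\ge t$ for every cut $Y\supseteq A$.

### 4.1 Raising the Connectivity of Disjoint Intervals

**Lemma 4.1 (Raising Lemma).** *Let $\Gamma\supseteq H$ be a graph on $W$, and let $t\ge1$. Suppose we are given disjoint intervals, called* blocks, *each $t$-connected in $\Gamma$. Call a cut $Y$* tight *if it contains a block and $d_\Gamma(Y)=t$. Suppose $y\ge0$ satisfies $y(\delta(Y))\ge1$ for every tight cut $Y$. Then in polynomial time we can buy links of cost at most $360t^2c(y)$ that make every block $(t+1)$-connected.*

*Proof.* Let $\Gamma'$ denote $\Gamma$ together with the links bought so far.

For a block $A$, choose $t$ edge-disjoint paths from $A$ to $r$ in $\Gamma'$, and form the residual digraph of this flow. A cut $Y\supseteq A$ has $d_{\Gamma'}(Y)=t$ exactly when no residual arc leaves it. Give the residual arcs length zero, and add every link in both directions with its cost as its length. Let $\mathrm{Ball}(s)$ be the set of vertices within distance $s$ of $A$.

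No residual arc leaves a ball. So a ball that avoids $r$ is crossed by exactly $t$ edges of $\Gamma'$. Since $A$ is $t$-connected in $\Gamma$, such a ball is tight.

All blocks start out *active*. We work in epochs with a scale $\rho$, which doubles after each epoch. Initially $\rho>0$ and $2\rho$ is smaller than every positive link cost. In an epoch, each active block $A$ in turn performs the following *step*, with $U=\mathrm{Ball}(2\rho)$ computed in the current $\Gamma'$.

- If $r\in U$, buy the links on a shortest path from $A$ to $r$.
- If $r\notin U$, consider the $t$ edges of $\Gamma'$ crossing $U$. For each, buy the links on a shortest path from $A$ to its end in $U$.
- If $U$ contains $r$ or all of another active block, *retire* $A$. Otherwise call the step *successful*.

A step costs at most $2t\rho$. Once $2\rho$ exceeds the total cost of all links, $U$ must contain $r$, since otherwise it would be a tight cut crossed by no link. So all blocks retire within polynomially many epochs.

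**Claim 4.1 (Absorption).** *At any time after this step, every cut $Y\supseteq A$ that is crossed by only $t$ edges contains $U$. In particular, if $r\in U$ there is no such cut.*

*Proof.* Work in the graph $\Gamma'$ from just before the step. The cut $Y$ has exactly $t$ edges in that graph too, so no residual arc leaves it and no link bought in the step crosses it. Hence $Y$ contains all the shortest paths used in the step. This is impossible if $r\in U$.

If $r\notin U$, all $t$ edges crossing $U$ have their inner ends in $Y\cap U$. Since $d_{\Gamma'}(Y\cup U)\ge t$, inequality (2.1) gives $d_{\Gamma'}(Y\cap U)\le t$. So these are the only edges leaving $Y\cap U$. It follows that no edge leaves $U\setminus Y$, and this set is empty because $\Gamma'$ is connected. ∎

Correctness follows. Suppose that at the end some cut $Y$ contains a block and is crossed by only $t$ edges. Among the blocks inside $Y$, take the one that retired last. By the claim, $Y$ contains the ball of its final step. That ball contains $r$ or a block that retired later, and either is a contradiction.

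We now bound the cost. The first epoch buys only links of cost zero. Any later step that retires a block follows a successful step of the same block at half the scale. Hence
$$\text{total cost}\le 6t\sum_{\sigma\text{ successful}}\rho_\sigma,\tag{4.1}$$
where $\rho_\sigma$ is the scale of step $\sigma$.

For a successful step $\sigma$ and a link $f$, let $m_\sigma(f)$ be the measure of the set of radii $s\in[0,\rho_\sigma]$ for which $f$ crosses $\mathrm{Ball}(s)$. Then $m_\sigma(f)\le\min\{\rho_\sigma,c(f)\}$. All these balls are tight, so integrating over $s$ gives
$$\rho_\sigma\le\sum_f y_f\,m_\sigma(f).\tag{4.2}$$

Fix a link $f$. Say that a successful step $\sigma$ *touches* $f$ if $m_\sigma(f)>0$. For such a step, let $A_\sigma$ be its block, and choose a ball $Y_\sigma$ of radius at most $\rho_\sigma$ that $f$ crosses. Call a collection of steps touching $f$ *separated* if $A_\tau\not\subseteq Y_\sigma$ for all distinct $\sigma,\tau$ in it. The blocks of a separated collection are distinct.

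**Claim 4.2 (Overlap).** *A separated collection has at most $20t$ steps.*

*Proof.* Fix an end $v$ of $f$, and suppose $m$ of the steps have $v\in Y_\sigma$. Form a graph on these steps, joining $\sigma$ and $\tau$ if $Y_\sigma$ meets $A_\tau$ or $Y_\tau$ meets $A_\sigma$. By Lemma 2.1 each $Y_\sigma$ splits at most $2t$ blocks, so the graph has at most $2tm$ edges. By Turán's theorem it has an independent set of size at least $m/(4t+1)$.

Suppose three steps were independent. Each of their three cuts would contain its own block and avoid the other two blocks. Lemma 2.2, applied in $\Gamma$, would then say that the cuts have no common vertex, although all contain $v$. So $m\le2(4t+1)\le10t$. Adding the bounds for the two ends of $f$ proves the claim. ∎

The steps of a single epoch that touch $f$ are separated. Their blocks are active throughout the epoch, and the ball of a successful step contains no other active block.

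The steps that touch $f$ and have scale at least $c(f)$ are also separated, even across epochs. To see this, let $\sigma$ come before $\tau$. The ball of radius $2\rho_\sigma$ in step $\sigma$ contains both ends of $f$, whereas $Y_\tau$ contains only one. So Claim 4.1 gives $A_\sigma\not\subseteq Y_\tau$, and in particular $A_\sigma\ne A_\tau$. The block $A_\tau$ was active during the successful step $\sigma$, so also $A_\tau\not\subseteq Y_\sigma$.

The scales below $c(f)$ sum to at most $2c(f)$. Therefore
$$\sum_\sigma m_\sigma(f)\le20t\cdot2c(f)+20t\cdot c(f)=60t\,c(f).$$
Together with (4.1) and (4.2), this bounds the total cost by $360t^2c(y)$, and proves Lemma 4.1. ∎

### 4.2 A Covering Lemma for Monotone Families

**Lemma 4.2 (Monotone Covering).** *Let $\mathcal F$ be a family of nonempty cuts such that every cut containing a member of $\mathcal F$ is itself a member. Suppose $x\ge0$ satisfies $x(\delta(X))\ge1$ for every $X\in\mathcal F$ with $d_H(X)<\lambda$. Then, given $x$, we can buy in polynomial time links of cost $O(\lambda^5)c(x)$ that cross every such $X$.*

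*Proof.* Set $K=2\lambda^2$. For $t=1,\dots,\lambda$ we construct a graph $\Gamma_t$ and a partition $\mathcal P_t$ of $W\setminus\{r\}$ into intervals, called *cells*. Each cell is either a *block* or a *gap*. The blocks of $\mathcal P_t$ are $t$-connected in $\Gamma_t$, and no two gaps are adjacent. We start with $\Gamma_1=H$ and with every vertex a block of its own.

A *$t$-run* is a nonempty union of consecutive cells of $\mathcal P_t$. It is *heavy* if it contains a block of $\mathcal P_t$, and every cut $Y$ containing it with $d_{\Gamma_t}(Y)=t$ has $x(\delta(Y))\ge1/K$. We can test this by one minimum cut computation: give the edges of $\Gamma_t$ capacity 1 and the links capacities $Kx$, and compare the result with $t+1$.

To pass from $t$ to $t+1$, choose a maximal disjoint family of inclusion-minimal heavy $t$-runs. These are the blocks of $\mathcal P_{t+1}$, and the maximal intervals left uncovered are its gaps. Apply Lemma 4.1 to $\Gamma_t$, the new blocks and $y=Kx$, and let $\Gamma_{t+1}$ be the result. The total cost is at most $\sum_{t<\lambda}360t^2Kc(x)=O(\lambda^5)c(x)$.

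A *certificate* for an interval $I$ is a pair $(t,Y)$ such that $I$ contains a block of $\mathcal P_t$, and $Y\supseteq I$ is a cut with
$$d_{\Gamma_t}(Y)=t\qquad\text{and}\qquad x(\delta(Y))<1/K.$$

A $t$-run that is not heavy either has a certificate at level $t$ or is a single gap of $\mathcal P_t$. A gap of $\mathcal P_{t+1}$ contains no heavy $t$-run, by the maximality of the chosen family. By induction on $t$, then, every gap has a certificate, and so does every $t$-run that is not heavy. Moreover, a block of $\mathcal P_{t+1}$ properly contains no heavy $t$-run, by its minimality. We conclude:

$(*)$ *Every $t$-run that is properly contained in a cell of $\mathcal P_{t+1}$ has a certificate.*

Now suppose that some $X\in\mathcal F$ with $d_H(X)<\lambda$ is crossed by no bought link. Then $d_{\Gamma_\lambda}(X)<\lambda$, so $X$ contains no block of $\mathcal P_\lambda$. By Lemma 2.1, $X$ is a union of at most $\lambda-1$ intervals.

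Let $I$ be one of them, and let $I_t$ be the union of the cells of $\mathcal P_t$ contained in $I$. Then $I=I_1\supseteq I_2\supseteq\dots\supseteq I_\lambda$. The interval $I$ splits at most two cells of $\mathcal P_{t+1}$, so $I_t\setminus I_{t+1}$ is a union of at most two runs of the kind in $(*)$. The set $I_\lambda$ contains no block of $\mathcal P_\lambda$, so it is empty or a single gap. Altogether, $X$ is a union of at most $(\lambda-1)(2\lambda-1)<K$ intervals that have certificates.

Start with $X'=X$, and process these certificates $(t,Y)$ in order of nonincreasing $t$, each time replacing $X'$ by $X'\cup Y$. We maintain $d_{\Gamma_t}(X')<\lambda$ for the current $t$. Lowering $t$ preserves this bound, because it only removes edges. Adding $Y$ preserves it by (2.1), because $X'\cap Y$ contains a block of $\mathcal P_t$ and so $d_{\Gamma_t}(X'\cap Y)\ge t=d_{\Gamma_t}(Y)$.

At the end $X'\supseteq X$, so $X'\in\mathcal F$, and $d_H(X')<\lambda$. The certificate cuts cover $X$, so $X'$ is exactly their union. Hence $x(\delta(X'))\le\sum_Y x(\delta(Y))<1$, contrary to the assumption on $x$. ∎

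### 4.3 The LP Relaxation and its Rounding

Let $H$ be an adequate subgraph of $G$, and let $W=V(H)$. Create a link for each pair of vertices of $W$ that is joined by a path in $G-E(H)$. Its cost is that of the cheapest such path. Let
$$\mathcal F=\{X\subseteq W\setminus\{r\}:|(R\cap W)\setminus X|<k\}.$$
This family is closed under supersets, and $\emptyset\notin\mathcal F$ by adequacy. Consider
$$(\mathrm{LP}_H)\qquad\min\ c(x)\quad\text{s.t.}\quad x(\delta(X))\ge1\ \ \text{for all }X\in\mathcal F\text{ with }d_H(X)<\lambda,\qquad x\ge0.$$
A cut is determined by the base tree edges that cross it, so the constraints can be listed in time $n^{O(\lambda)}$.

**Lemma 4.3.** *The program $\mathrm{LP}_H$ has a solution of cost at most $2c(H^*)$.*

*Proof.* In each component of $H^*-E(H)$, take a spanning tree and list the component's vertices of $W$ in preorder. Choose the link between each two consecutive ones. These links cost at most $2c(H^*)$ in total.

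Suppose none of them crosses some $X\in\mathcal F$ with $d_H(X)<\lambda$. Then a component that meets $X$ has all its vertices of $W$ in $X$. Adding all such components to $X$ gives a cut $X'$ of $G$ with $X'\cap W=X$ and $d_{H\cup H^*}(X')=d_H(X)<\lambda$. Fewer than $k$ terminals of $W$ lie outside $X'$, which contradicts adequacy. ∎

> **Stage 2: Protecting Terminals**
>
> Repeat $\lambda-1$ times:
>
> 1. **solve** $\mathrm{LP}_H$ for the current subgraph $H$.
> 2. **round** the solution using Lemma 4.2.
> 3. **add** to $H$ the paths of $G$ that correspond to the bought links.

**Lemma 4.4 (Stage 2 Feasibility and Cost).** *Starting from an adequate subgraph, Stage 2 produces a feasible subgraph at an additional cost of $O(\lambda^6)c(H^*)$.*

*Proof.* The subgraph stays connected and hence adequate. So each repetition costs $O(\lambda^5)c(H^*)$, by Lemmas 4.2 and 4.3.

Initially $H$ is connected and contains at least $k$ terminals, so every critical cut $X$ of $G$ has $d_H(X)\ge1$. Suppose $d_H(X)<\lambda$ at the start of a repetition. Then $X\cap W\in\mathcal F$ and $d_H(X\cap W)=d_H(X)$, so a bought link crosses $X\cap W$. Its path contains an edge that crosses $X$ and is not yet in $H$, so $d_H(X)$ increases. After $\lambda-1$ repetitions, Observation 2.1 shows that $H$ is feasible. ∎

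We run Stage 2 on every subgraph listed by Theorem 3.1, abandoning a run if one of its programs is infeasible. We test each output by trying all sets of failures, and return the cheapest feasible one.

**Theorem 4.1 (Quorum Theorem).** *On undirected graphs with nonnegative edge costs, $(k,\lambda)$-Quorum has a deterministic $O(\lambda^6)$-approximation algorithm running in time $n^{O(\lambda^3)}$.*

## 5 Hardness of Approximation

We reduce from Label Cover, in the form obtained by applying parallel repetition [19] to 3SAT-5 [8]. An instance with parameter $h$ consists of:

- a simple bipartite graph $(U,U',\mathcal E)$, with all degrees $3^h$ in $U$ and $5^h$ in $U'$;
- label sets $\Sigma$ for $U$ and $\Sigma'$ for $U'$, of sizes $7^h$ and $2^h$;
- a map $\pi_e:\Sigma\to\Sigma'$ for each $e\in\mathcal E$.

A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. There is a constant $\gamma>0$ such that, for every fixed $h$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-\gamma h}$ fraction can be.

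The reduction has two parts. We first encode each edge of $\mathcal E$ by a group of terminals. We then add free edges so that these groups are the only sets that threaten the quorum.

### 5.1 Encoding the Constraints

Create a root $r$, a terminal $v$ for each $v\in U'$, and *label vertices* $(u,a)\in U\times\Sigma$ and $(v,b)\in U'\times\Sigma'$. Join $(u,a)$ to $r$ by an edge of cost $3^h$, and join $(v,b)$ to $v$ by an edge of cost $5^h$. Buying one of these edges *selects* the corresponding label. All other edges will be free, and we may assume that every solution includes them.

For each $e=uv\in\mathcal E$ and $a\in\Sigma$, add two new terminals $s_{e,a}$ and $t_{e,a}$, and a path of three new edges
$$P_{e,a}:\quad s_{e,a}\ -\ (u,a)\ -\ (v,\pi_e(a))\ -\ t_{e,a}.$$
For $e=uv$, define the group
$$g_e=\{v\}\ \cup\ \{s_{e',a}:u\in e',\ a\in\Sigma\}\ \cup\ \{t_{e',a}:v\in e',\ e'\ne e,\ a\in\Sigma\}.$$

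The groups are distinct and have the same size $D=1+7^h(3^h+5^h-1)$. Each terminal lies in at most $D$ groups. Exactly $D-1$ of the paths have an end in $g_e$, and none has both ends in it.

Fix a selection of labels. Say that it *covers* $e=uv$ if it includes $(u,a)$ and $(v,\pi_e(a))$ for some $a$. For $S\subseteq R$, let $\kappa(S)$ be the least number of path edges and bought edges that cross a cut $X$ with $X\cap R=S$.

**Lemma 5.1.** *We have $\kappa(g_e)\ge D$ if and only if $e$ is covered.*

*Proof.* The $D-1$ paths with an end in $g_e$ are edge-disjoint, and each leads to a terminal outside $g_e$. Suppose $e$ is covered using the label $a$. Replace $P_{e,a}$ by the two paths
$$s_{e,a}-(u,a)-r\qquad\text{and}\qquad v-(v,\pi_e(a))-t_{e,a}.$$
This gives $D$ edge-disjoint paths, each crossing every cut $X$ with $X\cap R=g_e$.

Now suppose $e$ is not covered. Let $X$ consist of $g_e$, the unselected labels of $u$, and the selected labels of $v$. No bought edge crosses $X$, and neither does any path without an end in $g_e$. Each of the remaining paths with $e'\ne e$ crosses $X$ exactly once. So does each $P_{e,a}$, since it could cross more often only if both of its labels were selected. Hence $\kappa(g_e)\le D-1$. ∎

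### 5.2 Enforcing the Groups by a Quota

Let $\lambda\ge4D^3$, and set
$$\Lambda=\lceil\lambda/D\rceil,\qquad M=\Lambda D-\lambda+D,\qquad k=|R|-D+1.$$
Then $D\le M<2D$ and $\Lambda\ge4D^2\ge M(D+1)$. A cut is critical exactly when it contains at least $D$ terminals.

For each $e\in\mathcal E$, add a nonterminal *hub*. Join it by $M$ parallel edges to each terminal of $g_e$, and by $(D-1)M$ parallel edges to $r$. Then join each terminal that lies in $j$ groups to $r$ by $\Lambda-jM$ parallel edges. This number is nonnegative because $j\le D$.

**Lemma 5.2.** *A selection of labels gives a feasible solution if and only if it covers every edge of $\mathcal E$.*

*Proof.* Consider the cuts $X$ with $X\cap R=S$, and let $j=|S\cap g_e|$. The edges at the hub of $e$ contribute $jM$ if the hub is outside $X$, and $(2D-1-j)M$ if it is inside. The smaller value is $jM$ when $j<D$, and $jM-M$ when $j=D$. Hubs and label vertices can be placed independently, so the smallest such cut has size
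$$\Lambda|S|-M\cdot|\{e:g_e\subseteq S\}|+\kappa(S).$$
We check when this is at least $\lambda$, for each $S$ with $|S|\ge D$.

- If $|S|>D$, then $S$ contains at most $|S|$ groups, since each group has $D$ terminals and each terminal lies in at most $D$ groups. The size is therefore at least $(\Lambda-M)(D+1)\ge\Lambda D\ge\lambda$.
- If $|S|=D$ and $S$ is not a group, the size is at least $\Lambda D\ge\lambda$.
- If $S=g_e$, the size is $\lambda-D+\kappa(g_e)$. By Lemma 5.1 this is at least $\lambda$ exactly when $e$ is covered.

Observation 2.1 completes the proof. ∎

Let $J_w$ be the set of labels selected for $w\in U\cup U'$. The cost of the selection is $\sum_{uv\in\mathcal E}(|J_u|+|J_v|)$. So a labeling that satisfies every edge gives a feasible solution of cost $2|\mathcal E|$.

Conversely, suppose a feasible solution costs at most $2\alpha|\mathcal E|$. At least half of the edges $uv$ have $|J_u|+|J_v|\le4\alpha$, and hence $|J_u||J_v|\le4\alpha^2$. Choosing one label from each $J_w$, independently and uniformly, satisfies at least a $1/(8\alpha^2)$ fraction of the edges in expectation. An $\alpha$-approximation with $8\alpha^2<2^{\gamma h}$ would therefore distinguish the two cases of Label Cover.

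Given a sufficiently large $\lambda$, take the largest $h$ for which $4D^3\le\lambda$. Since $D=2^{\Theta(h)}$, we have $h=\Theta(\log\lambda)$, and we obtain the following theorem.

**Theorem 5.1 (Hardness Theorem).** *There is a constant $\varepsilon>0$ such that, for every sufficiently large fixed $\lambda$, it is NP-hard to approximate $(k,\lambda)$-Quorum within a factor $\lambda^\varepsilon$, where $k$ is part of the input.*

## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 1995.

[2] I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur. Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions. In *ICALP*, 2023.

[3] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the $k$-MST problem. *J. Comput. System Sci.*, 1999.

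[4] P. Chalermsook, F. Grandoni, and B. Laekhanukit. On survivable set connectivity. In *SODA*, 2015.

[5] C. Chekuri and R. Jain. Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547. Preliminary version in *ICALP*, 2023.

[6] C. Chekuri and N. Korula. Min-cost 2-connected subgraphs with $k$ terminals. arXiv:0802.2528, 2008.

[7] Q. Chen, B. Laekhanukit, C. Liao, and Y. Zhang. Survivable network design revisited: Group-connectivity. In *FOCS*, 2022.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[9] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *STOC*, 2005.

[10] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

[11] A. Gupta, R. Krishnaswamy, and R. Ravi. Tree embeddings for two-edge-connected network design. In *SODA*, 2010.

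[12] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.

[13] D. R. Karger. Minimum cuts in near-linear time. *J. ACM*, 2000.

[14] R. Khandekar, G. Kortsarz, and Z. Nutov. Approximating fault-tolerant group-Steiner problems. *Theoret. Comput. Sci.*, 2012.

[15] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 2004.

[16] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh. Survivable network design with degree or order constraints. *SIAM J. Comput.*, 2009.

[17] D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 2006.

[18] Z. Nutov and E. Koren. A 4.542-approximation for the Small Cuts Cover problem via a multi-rate primal-dual algorithm. arXiv:2611.22910, 2026.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

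[20] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 1995.
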